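\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
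\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\title{Necessary and Sufficient Conditions for Universal Approximation by Vector- and Hypercomplex-Valued Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks with weights in a real algebra are known to be universal approximators when the algebra is non-degenerate and the activation function is a suitable split function. The universal activation functions have been characterized for the real and the complex numbers. This paper characterizes the continuous ones for every finite-dimensional real algebra, without assuming non-degeneracy, associativity, an identity, or a split activation. The criterion uses one differential operator, obtained as a determinant from the multiplication table. With real output weights, single hidden layer networks are universal for every number of inputs if and only if no power of this operator annihilates a non-trivial linear combination of the components of the activation. We also give the criterion for output weights in the algebra, find the exact number of inputs from which it becomes necessary, and derive approximation rates. Finally, we characterize the activations that are universal at some depth, for every algebra, and at each given depth, for the quaternions.
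\end{abstract}

\section{Introduction}

A basic question about a neural network architecture is whether it can approximate all continuous functions on compact sets. For real-valued multilayer perceptrons (MLPs) with one hidden layer, the first answers, such as Cybenko's \cite{cybenko}, were sufficient conditions on the activation function. Leshno, Lin, Pinkus, and Schocken then proved that, under mild regularity assumptions, the networks are universal exactly when the activation is not a polynomial \cite{leshno}.

For hypercomplex-valued networks, sufficient conditions were first found one algebra at a time. Arena et al.\ treated complex numbers and quaternions \cite{arena97,arena98}, and Buchholz and Sommer treated Clifford algebras \cite{buchholz}. Valle, Vital, and Vieira unified these results within the framework of vector-valued neural networks (V-nets) \cite{vvv}. Their theorem assumes that every component of the product is a non-degenerate bilinear form, that the activation is split (it applies one real function to each component), and that this real function is a Tauber--Wiener function tending to zero at $+\infty$ or $-\infty$. For output weights in the algebra, it also requires an identity. A recent account quotes the result for continuous non-polynomial functions, still in the split and non-degenerate setting \cite{ghost}.

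To our knowledge, the only algebra besides $\R$ for which the universal activations have been characterized is $\CC$. Voigtlaender proved that shallow complex-valued networks are universal if and only if the activation is not polyharmonic. He also proved that, for deeper networks, the only continuous exceptions are the polynomial, holomorphic, and antiholomorphic functions \cite{voigt}. Geuchen and Voigtlaender obtained the corresponding shallow approximation rates \cite{geuchen}. These proofs use the Wirtinger calculus to isolate one monomial at a time, a tool that a general algebra does not offer.

This paper solves the characterization problem for all finite-dimensional real algebras. The role of the Laplacian is taken by the operator $\det(\B_0\partial_0+\dots+\B_{n-1}\partial_{n-1})$, where the matrices $\B_k$ form the multiplication table. Our main result is Theorem~\ref{thm:main}. Theorem~\ref{thm:split} gives its form for split activations, with no regularity assumption, and strictly contains the main theorem of \cite{vvv}. Theorem~\ref{thm:rate} bounds the number of hidden neurons, and Theorem~\ref{thm:deep} treats several hidden layers. In particular, we obtain quaternion and octonion counterparts of Voigtlaender's shallow theorem, and a quaternion counterpart of his deep theorem.

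Several tools are borrowed. Smoothing the activation and differentiating with respect to the weights comes from \cite{leshno} and, in quantitative form, from Mhaskar \cite{mhaskar}. Detecting non-density by homogeneous differential operators is classical for ridge functions and for translation- and dilation-invariant spaces \cite{linpinkus,tdi}; Pacini et al.\ apply it to invariant networks \cite{pacini}. Passing information through a layer by linearizing the activation is also standard; see, e.g., \cite{kidger}. The additional step taken here is to substitute differential operators for the weights. This turns any differential equation satisfied by all networks into one explicit equation for the activation.

Section~\ref{sec:algebra} introduces the algebraic notions. Section~\ref{sec:uat} states and proves the approximation theorems. Section~\ref{sec:examples} works out low-dimensional examples, and Section~\ref{sec:conclusion} contains concluding remarks. Appendix~\ref{sec:literature} compares the results with theorems from the literature and covers discontinuous activations.

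\section{Algebras and Their Paratrophic Determinants}\label{sec:algebra}

An \emph{algebra} is a real vector space $\V$ of finite dimension $n\ge1$ with a bilinear product. It is \emph{hypercomplex} if it has a two-sided identity. We fix a basis $\e_0,\dots,\e_{n-1}$ and identify $\V$ with $\R^n$. An element $\x=(x_1,\dots,x_N)$ of $\V^N$ is identified with the $N\times n$ matrix with rows $x_j$. The dot product is written $\ip{\cdot}{\cdot}$ and is extended bilinearly to complex vectors.

The matrices $\B_k\in\R^{n\times n}$ are defined by $\ip{\e_k}{wx}=w^T\B_kx$. Following \cite{vvv}, the algebra is \emph{non-degenerate} with respect to the basis if all $\B_k$ are invertible.

\begin{definition}[Paratrophic Determinant]
For $\zeta=(\zeta_0,\dots,\zeta_{n-1})$, let
\[
\B(\zeta)=\sum_{k=0}^{n-1}\zeta_k\B_k\qquad\text{and}\qquad\delta(\zeta)=\det\B(\zeta).
\]
The homogeneous polynomial $\delta$ is the \emph{paratrophic determinant} of $\V$.
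\end{definition}

This polynomial goes back to Frobenius: an associative algebra with identity has $\delta\ne0$ exactly when it is a Frobenius algebra \cite[\S16]{lam}. If $\zeta$ is viewed as a linear functional on $\V$, then $\B(\zeta)$ is the matrix of the form $(w,x)\mapsto\zeta(wx)$. Hence, as a function on the dual space, $\delta$ is independent of the basis up to a non-zero factor. Moreover, $\delta\neq0$ if and only if $\V$ is non-degenerate with respect to some basis, because a basis of the dual space can be chosen outside the zero set of any non-zero polynomial.

\begin{example}\label{ex:zero}
The cross product on $\R^3$ has $\delta=0$, since $\B(\zeta)$ is skew-symmetric of odd order. So does the commutative, associative algebra with basis $1,\boldsymbol{i}_1,\boldsymbol{i}_2$ and $\boldsymbol{i}_j\boldsymbol{i}_k=0$, since the last two rows of $\B(\zeta)$ are $(\zeta_1,0,0)$ and $(\zeta_2,0,0)$. These algebras are degenerate in every basis.
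\end{example}

For weights $W=(w_1,\dots,w_N)\in\V^N$, put $T_W\x=\sum_jw_jx_j$. The transpose of the linear map $T_W:\V^N\to\V$ is
\begin{equation}\label{eq:transpose}
T_W^T\zeta=W\B(\zeta).
\end{equation}
We write $\cL=\{x\mapsto wx:w\in\V\}$, a subspace of the space $\End(\V)$ of real-linear maps on $\V$. A juxtaposition of linear spaces, such as $\cL\V$, denotes the span of all the corresponding products. We set $\V^2=\cL\V$ in Section~\ref{sec:deep}; elsewhere, powers of $\V$ are Cartesian.

\subsection{Polyharmonic Functions on an Algebra}

For a polynomial $Q$, let $Q(\partial)$ be the associated constant-coefficient differential operator. For a polynomial map $P$ and a function $F$, both with values in $\V$, let $\ip{P(\partial)}{F}=\sum_kP_k(\partial)F_k$. This pairing is an inner product on the homogeneous polynomial maps of any fixed degree, for which the monomials are orthogonal. If $T:\V^N\to\V$ is linear and $g$ is smooth, the chain rule gives
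\begin{equation}\label{eq:chain}
Q(\partial)\big[g(T\x+b)\big]=\big(Q(T^T\partial)g\big)(T\x+b).
\end{equation}
Derivatives of non-smooth functions are taken in the sense of distributions.

\begin{definition}[$\V$-Polyharmonic Function]
A real-valued locally integrable function $g$ on an open set $\Omega\subset\V$ is \emph{$\V$-polyharmonic} if $\delta(\partial)^mg=0$ for some $m\ge1$. For a locally integrable $\psi:\Omega\to\V$, we define
\[
E(\psi)=\{\ell\in\V:\ip{\ell}{\psi}\text{ is $\V$-polyharmonic}\}^{\perp}.
\]
\end{definition}

The set in braces is a linear subspace. Thus $E(\psi)=\{0\}$ means that all components of $\psi$ are $\V$-polyharmonic, and $E(\psi)=\V$ means that no non-trivial linear combination of them is. If $\delta=0$, then $E(\psi)=\{0\}$ for every $\psi$.

\subsection{The Critical Number of Inputs}

An equation satisfied by the activation may restrict the networks only when they have enough inputs. The following invariant will give the exact threshold.

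\begin{definition}[Critical Number of Inputs]
The \emph{critical number of inputs} $\nu$ of $\V$ is the least $N\ge1$ such that some non-zero complex polynomial vanishes on
\[
Y_N=\{W\B(\zeta):W\in\R^{N\times n},\ \zeta\in\CC^n,\ \delta(\zeta)=0\}\subset\CC^{N\times n}.
\]
\end{definition}

\begin{lemma}\label{lem:nu}
The following statements hold.
\begin{enumerate}
\item[(a)] We have $\nu\le n$. If $\V$ is hypercomplex and $n\ge2$, then $\nu\le n-1$.
\item[(b)] If $\V$ is associative and $\delta\ne0$, then $\nu=1$.
\item[(c)] For the complex numbers, quaternions, and octonions, $\delta=\pm\ip{\zeta}{\zeta}^{n/2}$ and $\nu=1$.
\item[(d)] If $N\ge\nu$, there is a real homogeneous polynomial $Q\ne0$ of positive degree on $\V^N$ such that $Q(W\B(\zeta))$ is a multiple of $\delta(\zeta)$ in $\R[W,\zeta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The determinant vanishes on $Y_n$. Suppose now that $\V$ is hypercomplex and $n\ge2$. Let $R_x$ be the map $w\mapsto wx$, and let $\kappa(Z)$ be the vector of signed maximal minors of an $(n-1)\times n$ matrix $Z$. The polynomial $\det R_{\kappa(Z)}$ is non-zero, because $\kappa$ is onto and $R_1=I$. Let $Z=W\B(\zeta)$ with $\delta(\zeta)=0$ and $\zeta\ne0$, and choose $x\ne0$ with $\B(\zeta)x=0$. Then $Zx=0$, so $\kappa(Z)\in\CC x$. Also, $\ip{\zeta}{wx}=0$ for all $w$, so $R_x$ is singular. Since $\kappa(0)=0$, it follows that $\det R_{\kappa(Z)}$ vanishes on all of $Y_{n-1}$.

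(b) The identity $\ip{\zeta}{w(yx)}=\ip{\zeta}{(wy)x}$ reads $\B(T_w^T\zeta)=T_w^T\B(\zeta)$. Taking determinants and using \eqref{eq:transpose}, we see that $\delta$ vanishes on $Y_1$.

(c) In these algebras $|wx|=|w||x|$, so $T_wT_w^T=|w|^2I$. Hence $Z=T_w^T\zeta$ satisfies $\ip{Z}{Z}=|w|^2\ip{\zeta}{\zeta}$. By \eqref{eq:transpose}, $\B(\zeta)\B(\zeta)^T=\ip{\zeta}{\zeta}I$. This gives the formula for $\delta$, and then $\ip{Z}{Z}$ vanishes on $Y_1$.

(d) Some polynomial $Q\neq0$ in the first $\nu$ rows vanishes on $Y_N$. As $Y_N$ is invariant under conjugation and real scaling, $Q$ can be taken real and homogeneous. Its degree is positive because $0\in Y_N$. When $\delta(\zeta)=0$, the polynomial $Q(W\B(\zeta))$ vanishes for all real $W$, hence for all complex $W$. By Hilbert's Nullstellensatz, a power of $Q$ has the required property.
\end{proof}

\subsection{Representation of Linear Functionals on Arbitrary Algebras}

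Lemma~1 of \cite{vvv} writes any linear functional as $\ip{\e_k}{T_W\x}$ when $\B_k$ is invertible. We need a representation by $\ip{\zeta}{T_W\x}$ in which the weights depend polynomially on $\zeta$. This is possible up to a scalar factor.

\begin{definition}[Multiplier]
Let $\cW$ be a linear space of linear maps $\V^N\to\V$. A polynomial $\rho\in\R[\zeta]$ is a \emph{multiplier} of $\cW$ if, for every $Z\in\V^N$, there is a polynomial map $\zeta\mapsto T(\zeta)\in\cW$ such that $T(\zeta)^T\zeta=\rho(\zeta)Z$.
\end{definition}

\begin{lemma}\label{lem:mult}
For every algebra and every $N$, the polynomial $\delta$ is a multiplier of $\{T_W:W\in\V^N\}$.
\end{lemma}

\begin{proof}
Take $W=Z\adj\B(\zeta)$ in \eqref{eq:transpose}, where $\adj$ denotes the adjugate matrix.
\end{proof}

\section{Universal Approximation Theorems for General V-Nets}\label{sec:uat}

We consider the networks of \cite{vvv}, but allow any activation function $\psi:\V\to\V$.

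\begin{definition}[Single Hidden Layer V-MLP Network]
The class $\cH_N$ consists of the maps
\begin{equation}\label{eq:net}
\mathcal{N}(\x)=\sum_{i=1}^M\alpha_i\,\psi\Big(\sum_{j=1}^Nw_{ij}x_j+b_i\Big),\qquad M\in\mathbb{N},\quad w_{ij},b_i\in\V.
\end{equation}
For \emph{scalar output weights}, $\alpha_i\in\R$ and we put $\cA=\R I$. For \emph{vector output weights}, $\alpha_i\in\V$ and we put $\cA=\cL$.
\end{definition}

In both cases, $\cH_N$ is the span of the maps $A\psi(T_W\x+b)$ with $A\in\cA$. Let $\cC(K)$ be the space of continuous maps from a compact set $K\subset\V^N$ to $\V$. A class is \emph{dense in $\cC(K)$} if it approximates every element of $\cC(K)$ uniformly. It is \emph{universal} if this holds for every compact $K$. Closures of spaces of functions on $\V^N$ refer to locally uniform convergence.

\begin{theorem}\label{thm:main}
Let $\V$ be any finite-dimensional real algebra and let $\psi:\V\to\V$ be continuous. The classes $\cH_N$ are universal for all $N$ if and only if
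\begin{equation}\label{eq:criterion}
\cA E(\psi)=\V.
\end{equation}
More precisely:
\begin{enumerate}
\item[(a)] If \eqref{eq:criterion} holds, then $\cH_N$ is universal for every $N\ge1$.
\item[(b)] If \eqref{eq:criterion} fails and $N\ge\nu$ (in particular, if $N\ge n$), there is a polynomial map that $\cH_N$ cannot approximate, even in $L^1$, on any compact set with non-empty interior.
\item[(c)] The threshold $\nu$ is exact: if $N<\nu$ and $\cA\V=\V$, there is a real-analytic $\psi$ with $E(\psi)=\{0\}$ for which $\cH_N$ is universal.
\end{enumerate}
\end{theorem}

The assumption $\cA\V=\V$ in (c) is needed because all networks take values in $\cA\V$. The proof uses two lemmas. Throughout, $\phi$ ranges over the real-valued smooth functions of compact support on $\V$, and $\psi_\phi=\psi*\phi$. We write $D^mg(b)[u]$ for the $m$th derivative of $t\mapsto g(b+tu)$ at $t=0$.

\begin{lemma}\label{lem:smooth}
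Let $\psi:\V\to\V$ and $F:\V^N\to\V$ be continuous. For all $\phi$, $b$, and $m\ge0$, the map $\x\mapsto D^m\psi_\phi(b)[F(\x)]$ lies in the closed span of the maps $\psi(tF+c)$, with $t\in\R$ and $c\in\V$.
\end{lemma}

\begin{proof}
The Riemann sums $h^n\sum_{c\in h\mathbb{Z}^n}\phi(c)\psi(\cdot-c)$ converge locally uniformly to $\psi_\phi$ as $h\to0$. Thus the closed span contains $\psi_\phi(tF+b)$ for every $t$. Since $\psi_\phi$ is smooth, the $m$th difference quotients in $t$ at $t=0$ converge locally uniformly in $\x$ to the stated map.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\cW$ be a linear space of linear maps $\V^N\to\V$, let $\Psi$ be a family of smooth maps from an open set $\Omega\subset\V$ to $\V$, and let $m\ge0$. Suppose that the maps
\begin{equation}\label{eq:taylor}
\x\mapsto A\,D^mg(b)[T\x],\qquad A\in\cA,\quad g\in\Psi,\quad b\in\Omega,\quad T\in\cW,
\end{equation}
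do not span the homogeneous polynomial maps $\V^N\to\V$ of degree $m$. Then there are a homogeneous polynomial map $P\ne0$ of degree $m$ and a vector $\ell\ne0$ such that, on $\Omega$ and for all $A\in\cA$ and $g\in\Psi$,
\begin{align}
\ip{P(T^T\partial)}{Ag}&=0\quad\text{for all }T\in\cW,\label{eq:P}\\
\rho(\partial)^m\ip{\ell}{Ag}&=0\quad\text{for all multipliers $\rho$ of }\cW.\label{eq:ell}
\end{align}
Consequently, if $\psi$ is continuous and the span of the maps $A\psi(T\x+b)$, with $A\in\cA$, $T\in\cW$, and $b\in\V$, is not universal, then \eqref{eq:P} and \eqref{eq:ell} hold on $\V$ for $g=\psi$ and some such $m$, $P$, and $\ell$.
\end{lemma}

\begin{proof}
Choose $P\ne0$ orthogonal to all the maps \eqref{eq:taylor}. The value of $\ip{P(\partial)}{Ag(T\x+b)}$ at $\x=0$ depends only on the Taylor term of degree $m$, so it is zero. By \eqref{eq:chain}, this is \eqref{eq:P} at the point $b$.

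Let $T_1,\dots,T_p$ be a basis of $\cW$, and expand in the variables $t=(t_1,\dots,t_p)$:
\begin{equation}\label{eq:expand}
P\Big(\sum_it_iT_i^T\zeta\Big)=\sum_\gamma t^\gamma P_\gamma(\zeta).
\end{equation}
Since \eqref{eq:P} holds for all real $t$, we have $\ip{P_\gamma(\partial)}{Ag}=0$ for each multi-index $\gamma$. Fix $Z\in\V^N$ with $\ell:=P(Z)\ne0$. Given a multiplier $\rho$, there are polynomials $t_i(\zeta)$ with $\sum_it_i(\zeta)T_i^T\zeta=\rho(\zeta)Z$. Substituting them in \eqref{eq:expand} and using the homogeneity of $P$ gives
\[
\rho(\zeta)^m\ell=\sum_\gamma t(\zeta)^\gamma P_\gamma(\zeta).
\]
Therefore $\rho(\partial)^m\ip{\ell}{Ag}=\sum_\gamma t(\partial)^\gamma\ip{P_\gamma(\partial)}{Ag}=0$, which is \eqref{eq:ell}.

For the last assertion, let $\Psi$ consist of all $\psi_\phi$. By Lemma~\ref{lem:smooth}, the closure of the given span contains the maps \eqref{eq:taylor} for every $m$. By the Weierstrass theorem, they fail to span in some degree $m$. Now let $\phi$ run through an approximate identity in \eqref{eq:P} and \eqref{eq:ell}.
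\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Observe first that $\ell\perp\cA E(\psi)$ if and only if $A^T\ell\in E(\psi)^\perp$ for all $A\in\cA$. As $\cA$ is finite-dimensional, this is equivalent to the existence of one $m\ge1$ such that
\begin{equation}\label{eq:obstruction}
\delta(\partial)^m\ip{\ell}{A\psi}=0\qquad\text{for all }A\in\cA.
\end{equation}

(a) If $\cH_N$ is not universal, Lemmas~\ref{lem:mult} and~\ref{lem:key} give $\ell\ne0$ satisfying \eqref{eq:obstruction}. Hence \eqref{eq:criterion} fails.

(b) Let $\ell\ne0$ satisfy \eqref{eq:obstruction}, which then also holds for every $\psi_\phi$. Take $Q$ from Lemma~\ref{lem:nu}(d). For each $W$, the operator $Q(W\B(\partial))^m$ is a multiple of $\delta(\partial)^m$. By \eqref{eq:transpose} and \eqref{eq:chain}, every map $F(\x)=A\psi_\phi(T_W\x+b)$ satisfies
\[
Q(\partial)^m\ip{\ell}{F}=0.
\]
On any open set, this equation is preserved under local $L^1$ limits. It therefore holds for all networks in $\cH_N$, and it holds in the interior of $K$ for all their limits in $L^1(K)$. It fails everywhere for $F(\x)=Q(\x)^m\ell$, because $Q(\partial)^mQ^m$ is a positive constant.

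(c) Here $n\ge\nu\ge2$, so $\delta$ has non-zero complex zeros. Each of them is a complex multiple of an element of
\[
S=\{\zeta\in\CC^n:\delta(\zeta)=0,\ \max_k|\zeta_k|=1,\ \zeta_k=1\text{ for some }k\}.
\]
Let $S_0$ be a countable dense subset of $S$. Choose a sequence $(\zeta^{(d)},v_d)_{d\ge0}$ that runs through every element of $S_0\times\{\e_k,\sqrt{-1}\,\e_k:0\le k<n\}$ infinitely often, and define
\[
\psi(y)=\sum_{d\ge0}\frac{1}{d!}\re\big(\ip{\zeta^{(d)}}{y}^dv_d\big),
\]
with real parts taken componentwise. This power series converges on all of $\V$. Termwise differentiation gives $\delta(\partial)\psi=0$, so $E(\psi)=\{0\}$.

Suppose that $\cH_N$ is not universal. By \eqref{eq:P}, there is a homogeneous $P\ne0$ of some degree $m$ such that, for all $y$, $W$, and $A$,
\[
\sum_{d\ge m}\frac{1}{(d-m)!}\re\Big(\ip{\zeta^{(d)}}{y}^{d-m}\,\ip{P(W\B(\zeta^{(d)}))}{Av_d}\Big)=0.
\]
The terms have distinct degrees in $y$, so each of them vanishes. Evaluate the $d$th term at a basis vector $y$ with $\ip{\zeta^{(d)}}{y}=1$. By the choice of the sequence, both the real and the imaginary part of $\ip{P(W\B(\zeta))}{A\e_k}$ vanish for all $\zeta\in S_0$ and all $W$, $A$, and $k$. The vectors $A\e_k$ span $\V$. By continuity and homogeneity, $P$ vanishes on $Y_N$, which contradicts $N<\nu$.
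\end{proof}

By Lemma~\ref{lem:nu}(b), condition \eqref{eq:criterion} is necessary and sufficient for each single $N\ge1$ in every Frobenius algebra. This covers the tessarines, the hyperbolic and dual numbers, and the Clifford algebras of non-degenerate quadratic forms. In the classical division algebras, it takes the following form.

\begin{corollary}\label{cor:division}
Let $\V$ be the complex numbers, quaternions, or octonions, let $\psi$ be continuous, and let $N\ge1$. With vector output weights, $\cH_N$ is universal if and only if $\psi$ is not polyharmonic. With scalar output weights, it is universal if and only if no non-trivial real linear combination of the components of $\psi$ is polyharmonic.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:nu}(c), $\nu=1$ and $\pm\delta(\partial)$ is a power of the Laplacian. Moreover, $\cL v=\V$ for every $v\ne0$. Apply Theorem~\ref{thm:main}.
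\end{proof}

\subsection{Split Activation Functions}

The \emph{split activation} derived from $\psi_\R:\R\to\R$ is $\psi(\sum_k\xi_k\e_k)=\sum_k\psi_\R(\xi_k)\e_k$. The function $\psi_\R$ is \emph{Tauber--Wiener} \cite{chen} if linear combinations of the functions $t\mapsto\psi_\R(ct+b)$ approximate every continuous function uniformly on every compact interval. For split activations, the criterion does not depend on $N$ and needs no regularity.

\begin{theorem}\label{thm:split}
Let $\V$ be any algebra, let $\psi$ be the split activation derived from any function $\psi_\R$, and put
\[
E_*=\spn\{\e_k:\B_k\text{ is invertible}\}.
\]
If $\psi_\R$ is Tauber--Wiener and $\cA E_*=\V$, then $\cH_N$ is universal for all $N$. Conversely, both conditions hold if $\cH_N$ is dense in $\cC(K)$ for some $N$ and some compact $K$ with non-empty interior.
\end{theorem}

\begin{proof}
Assume the two conditions, and let $K$ be compact. Let $\B_k$ be invertible and let $\lambda$ be a linear functional on $\V^N$. By \eqref{eq:transpose}, there is $W$ with $\ip{\e_k}{T_W\x}=\lambda(\x)$. For $b,c\in\R$, all components but the $k$th cancel in the difference
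\[
\psi\big(cT_W\x+(b+c)\e_k\big)-\psi\big(cT_W\x+b\e_k\big)
=\big[\psi_\R\big(c(\lambda(\x)+1)+b\big)-\psi_\R\big(c\lambda(\x)+b\big)\big]\e_k.
\]
Approximate $e^t/(e-1)$ by $\sum_ia_i\psi_\R(c_it+b_i)$ on an interval containing $\lambda(K)$ and $\lambda(K)+1$. The same linear combination of the differences approximates $e^{\lambda(\x)}\e_k$ on $K$. Thus $\cH_N$ approximates $e^{\lambda(\x)}v$ for every $v\in\cA E_*=\V$. These maps span a dense subspace of $\cC(K)$ by the Stone--Weierstrass theorem.

Conversely, assume density. Along a segment in $K$, parametrized affinely by any given compact interval, each component of a network is a linear combination of functions $\psi_\R(ct+b)$. Hence $\psi_\R$ is Tauber--Wiener.

Suppose that $\ell\ne0$ is orthogonal to $\cA E_*$. For each singular $\B_k$, choose a short vector $u_k\ne0$ in its kernel and put $h_k=(u_k,0,\dots,0)\in\V^N$. In
\[
\ip{\ell}{A\psi(T_W\x+b)}=\sum_k\ip{\ell}{A\e_k}\,\psi_\R\big(\ip{\e_k}{T_W\x+b}\big),
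\]
only indices with singular $\B_k$ contribute, and the $k$th term is invariant under translation by $h_k$. Consider the product of the difference operators with steps $h_k$, evaluated at an interior point of $K$. It is a finite combination of point evaluations in $K$, and it annihilates $\ip{\ell}{\mathcal{N}}$ for every $\mathcal{N}\in\cH_N$. It does not annihilate $e^{\lambda}$ if all $\lambda(h_k)\ne0$. This contradicts density.
\end{proof}

\begin{remark}
Theorem~\ref{thm:split} settles the role of each hypothesis in \cite[Theorem~1]{vvv}. The limit condition on $\psi_\R$ is superfluous, and the Tauber--Wiener condition is necessary. Non-degeneracy is necessary for scalar output weights. For vector output weights in a hypercomplex algebra with $\e_0=1$, it suffices that the single matrix $\B_0$ be invertible. For instance, take $\R^3$ with the componentwise product and the basis $(1,1,1)$, $(1,-1,0)$, $(1,1,-2)$. Here $\B_1$ is singular and $\B_0$ is invertible, so split ReLU networks with vector output weights are universal on a degenerate algebra.
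\end{remark}

\begin{corollary}\label{cor:exist}
An algebra admits a continuous activation for which all $\cH_N$ are universal if and only if $\delta\ne0$ and $\cA\V=\V$. Among associative algebras with identity, these are exactly the Frobenius algebras.
\end{corollary}

\begin{proof}
Both conditions follow from \eqref{eq:criterion}. Conversely, choose a basis in which $\V$ is non-degenerate and apply Theorem~\ref{thm:split} with $\psi_\R=\exp$.
\end{proof}

\subsection{The Number of Hidden Neurons}

If the criterion holds on an open set where the activation is smooth, we obtain the rate known for $\R$ \cite{mhaskar} and $\CC$ \cite{geuchen}. The constant depends neither on the product nor on the activation.

\begin{theorem}\label{thm:rate}
Let $\psi$ be smooth on a non-empty open set $\Omega\subset\V$, with $\cA E(\psi|_\Omega)=\V$. Let $K=[-1,1]^{N\times n}$, and let $s,M\ge1$ be integers. For every $f\in C^s(K,\V)$, there is a network \eqref{eq:net} with $M$ hidden neurons such that
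\[
\sup_K|f-\mathcal{N}|\le C(n,N,s)\,M^{-s/(nN)}\,\|f\|_{C^s}.
\]
\end{theorem}

\begin{proof}
Let $\Pi_d$ be the space of polynomial maps $\V^N\to\V$ of degree at most $d$. Let $J\subset\Pi_d$ be spanned by the Taylor polynomials of order $d$ at $\x=0$ of the neurons $A\psi(T_W\x+b)$ with $b\in\Omega$. The space $J$ is invariant under $\x\mapsto t\x$, so it contains the homogeneous parts of its elements. By the hypothesis and Lemmas~\ref{lem:mult} and~\ref{lem:key}, with $\Psi=\{\psi|_\Omega\}$, we get $J=\Pi_d$.

Choose $\dim\Pi_d$ neurons $F_i$ whose Taylor polynomials form a basis. Given $p\in\Pi_d$ with homogeneous parts $p_0,\dots,p_d$, there are $G_m\in\spn\{F_i\}$ with $G_m(\x)=p_m(\x)+O(|\x|^{d+1})$. Then
\[
\sum_{m=0}^dt^{-m}G_m(t\x)\longrightarrow p(\x)\qquad(t\to0)
\]
uniformly on $K$. The left side is a linear combination of the neurons $F_i(t\x)$. Hence $\dim\Pi_d\le n(d+1)^{nN}$ neurons approximate every element of $\Pi_d$ to any accuracy.

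By Jackson's theorem on the cube, the uniform distance from $f$ to $\Pi_d$ is at most $c(n,N,s)(d+1)^{-s}\|f\|_{C^s}$. For $M\ge n$, take the largest $d$ with $n(d+1)^{nN}\le M$. For $M<n$, use the zero network and enlarge the constant.
\end{proof}

The exponent cannot be improved in this generality, since it is optimal for the logistic function of the real part on $\CC$ \cite[Theorem~4.3]{geuchen}.

\subsection{Networks with Several Hidden Layers}\label{sec:deep}

Let $\cG_0$ be the real span of the maps $\x\mapsto x_j$, and define
\[
\cG_{L+1}=\spn\{\psi(F+b):F\in\cL\cG_L,\ b\in\V\},\qquad\cH_N^L=\cA\cG_L.
\]
Thus $\cH_N^L$ is the class of V-MLP networks with $L$ hidden layers of arbitrary widths, and $\cH_N^1=\cH_N$.

Let $\cD\subset\End(\V)$ be the span of the Jacobian matrices of all $\psi_\phi$ at all points. For $\psi\in C^1$, this is the span of the Jacobians of $\psi$. Put $\cS=\cD\cL$ and
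\[
r=\min\{L\ge1:\cA\cS^L=\End(\V)\},
\]
with $r=\infty$ if there is no such $L$. Recall that here $\V^2=\cL\V$. We call $\psi$ \emph{polynomial along $\V^2$} if there is $m\ge1$ such that the directional derivative $\partial_u^m\psi$ vanishes for all $u\in\V^2$. In a hypercomplex algebra, this just means that $\psi$ is a polynomial map.

\begin{theorem}\label{thm:deep}
Let $\V$ be any algebra, let $\psi$ be continuous, and let $N\ge1$. The class $\cH_N^L$ is universal for some $L\ge1$ if and only if $r<\infty$ and $\psi$ is not polynomial along $\V^2$. In that case, it is universal for all $L\ge2r+1$ and for no $1\le L<r$. For a division algebra with vector output weights, $L\ge r+1$ suffices.
\end{theorem}

\begin{proof}
Suppose that $\psi$ is polynomial along $\V^2$. On each coset of $\V^2$, all $\psi_\phi$, and hence $\psi$, are polynomials of degree less than $m$. The elements of $\cL\cG_L$ take values in $\V^2$. By induction, $\cH_N^L$ consists of polynomials of degree at most $m^L$, and is not universal.

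Suppose that $\cA\cS^L\ne\End(\V)$, and let $(c_{kl})\neq0$ be a matrix orthogonal to $\cA\cS^L$. Replace $\psi$ by $\psi_\phi$ in a network of depth $L$. By the chain rule, the Jacobian of the resulting map $F$ with respect to $x_1$ lies in $\cA\cS^L$. Hence $\sum_{k,l}c_{kl}\,\partial F_k/\partial x_{1l}=0$. This equation passes to locally uniform limits, and so to the closure of $\cH_N^L$. Some linear map violates it. This proves both necessity statements.

For sufficiency, let $F\in\cL\overline{\cG_L}$. By continuity, $\psi(tF+c)\in\overline{\cG_{L+1}}$ for all $t$ and $c$. Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:layer}
D^m\psi_\phi(b)[F]\in\overline{\cG_{L+1}}\quad(m\ge0),\qquad\text{and in particular}\qquad\cS\,\overline{\cG_L}\subset\overline{\cG_{L+1}}.
\end{equation}
For either choice of $\cA$, the equality $\cA\cS^r=\End(\V)$ implies that $\cL\cS^r$ contains all linear maps $\V\to\V^2$. Hence $\cL\overline{\cG_r}\supset\cL\cS^r\cG_0$ contains $\lambda(\x)u$ for every linear functional $\lambda$ and every $u\in\V^2$. By \eqref{eq:layer}, $\overline{\cG_{r+1}}$ contains $\lambda(\x)^mv$ for all $v$ in
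\[
E_m=\spn\{\partial_u^m\psi_\phi(b):u\in\V^2,\ b\in\V,\ \phi\}.
\]
We have $E_{m+1}\subset E_m$ because $\partial_u\psi_\phi=\psi_{\partial_u\phi}$. No $E_m$ is zero, since $\psi$ is not polynomial along $\V^2$. Thus some $v\ne0$ lies in every $E_m$. Powers of linear functionals span the polynomials, so $\overline{\cG_{r+1}}$ contains $gv$ for every continuous $g:\V^N\to\R$. By \eqref{eq:layer} again, $\cH_N^{r+1+s}$ is universal whenever $\cA\cS^sv=\V$.

Finally, the maps in $\cS$ have no common kernel, because $\cA\cS^r=\End(\V)$ and $r\ge1$. Hence $\End(\V)\cS=\End(\V)$, and so $\cA\cS^sv=\V$ for all $s\ge r$. Also, $\cS^sv\ne\{0\}$ for all $s\ge0$. In a division algebra, this gives $\cL\cS^sv=\V$ for all $s\ge0$.
\end{proof}

\begin{remark}
For scalar output weights, $r$ is the index studied in the quantum Wielandt inequality. Micha{\l}ek and Shitov proved that if some power of a space of $n\times n$ matrices is the full matrix algebra, then a power of order $O(n^2\log n)$ is \cite{shitov}. So, in this case, if any depth is universal, then a depth of order $O(n^2\log n)$ is.
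\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Examples with Two- and Three-Dimensional Algebras}

Table~\ref{tab:2D} applies Theorem~\ref{thm:split} to the two-dimensional algebras used in the experiments of \cite{vvv}. Every two-dimensional case in which the training error was reported there to stagnate is a negative entry of the table.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcccc}
\toprule
Algebra & $\B(\zeta)$ & $\delta(\zeta)$ & Scalar & Vector\\
\midrule
$\mathbb{A}$ & $(\zeta_0+\zeta_1)I$ & $(\zeta_0+\zeta_1)^2$ & yes & no\\
$\mathbb{B}$ & $\left[\begin{smallmatrix}\zeta_0+\zeta_1&\zeta_1\\\zeta_0+\zeta_1&\zeta_0+\zeta_1\end{smallmatrix}\right]$ & $\zeta_0(\zeta_0+\zeta_1)$ & no & no\\
Complex numbers & $\left[\begin{smallmatrix}\zeta_0&\zeta_1\\\zeta_1&-\zeta_0\end{smallmatrix}\right]$ & $-\zeta_0^2-\zeta_1^2$ & yes & yes\\
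Dual numbers & $\left[\begin{smallmatrix}\zeta_0&\zeta_1\\\zeta_1&0\end{smallmatrix}\right]$ & $-\zeta_1^2$ & no & no\\
Dual numbers, basis $1\pm\boldsymbol{i}$ & $\frac12\left[\begin{smallmatrix}3\zeta_0-\zeta_1&\zeta_0+\zeta_1\\\zeta_0+\zeta_1&3\zeta_1-\zeta_0\end{smallmatrix}\right]$ & $-(\zeta_0-\zeta_1)^2$ & yes & yes\\
\bottomrule
\end{tabular}
\caption{Universality of single hidden layer split ReLU networks with scalar and with vector output weights.}
\label{tab:2D}
\end{table}

Depth separates the two degenerate algebras in the table. For the split ReLU, $\cD$ is the space of diagonal matrices. For the dual numbers in the canonical basis, $\cA\cS^L$ consists of lower triangular matrices, so no depth is universal. For $\mathbb{B}$, the space $\cS$ consists of the matrices whose second row has equal entries. Then $\cS^2=\End(\V)$, and five hidden layers suffice.

The cross product is a more extreme case. By Example~\ref{ex:zero} and Theorem~\ref{thm:main}, no continuous activation makes one hidden layer universal for $N\ge3$. However, for the split ReLU, $\cS$ is the space of $3\times3$ matrices with zero diagonal. Again $\cS^2=\End(\V)$, and five hidden layers suffice for every $N$.

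\subsection{Examples with Four-Dimensional Algebras}

The hyperbolic quaternions show that universality can depend on the number of inputs. Write $\zeta=(\zeta_0,z)$ with $z\in\R^3$, and let $S_zy=y\times z$. The multiplication table in \cite{vvv} gives
\[
\B(\zeta)=\begin{bmatrix}\zeta_0&z^T\\z&\zeta_0I+S_z\end{bmatrix},
\quad\text{which is similar to}\quad
\begin{bmatrix}\zeta_0&|z|\\|z|&\zeta_0\end{bmatrix}\oplus\begin{bmatrix}\zeta_0&|z|\\-|z|&\zeta_0\end{bmatrix}.
\]
Thus $\delta=\zeta_0^4-|z|^4$, and $\delta(\partial)$ is the product of the wave operator and the Laplacian. For $|z|=1$, the kernel of $\B(1,z)$ is spanned by $(1,-z)$. Therefore $Y_2$ contains every real $2\times4$ matrix of rank two on whose kernel the form $\xi_0^2-\xi_1^2-\xi_2^2-\xi_3^2$ is indefinite. These matrices form a non-empty open set, so $\nu>2$, and $\nu=3$ by Lemma~\ref{lem:nu}(a). By Theorem~\ref{thm:main}, some analytic activation is universal with two inputs but not with three.

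For the quaternions $\QQ$, consider the non-split modReLU activation $\psi(x)=\max(|x|-c,0)\,x/|x|$, with $c>0$ and $\psi(0)=0$. The Laplacian of $\ip{\ell}{x}|x|^a$ is $a(a+4)\ip{\ell}{x}|x|^{a-2}$, whose coefficient is non-zero for odd $a$. Hence $E(\psi|_\Omega)=\QQ$ for $\Omega=\{|x|>c\}$, and Theorems~\ref{thm:main} and~\ref{thm:rate} apply with either kind of output weights.

Corollary~\ref{cor:division} and the next result determine the continuous universal quaternion activations at every depth.

\begin{theorem}\label{thm:quat}
Let $\psi:\QQ\to\QQ$ be continuous, $N\ge1$, and $L\ge2$. With quaternion output weights, $\cH_N^L$ fails to be universal if and only if $\psi$ is a polynomial map, or $\psi$ is holomorphic or antiholomorphic for the complex structure $x\mapsto x\iota$ given by some $\iota\in\QQ$ with $\iota^2=-1$.
\end{theorem}

\begin{proof}
The map $\psi$ is holomorphic (antiholomorphic) for $x\mapsto x\iota$ exactly when all elements of $\cD$ commute (anticommute) with this structure. Left multiplications commute with it, so $r=\infty$ in both cases. By Theorem~\ref{thm:deep}, none of the listed functions is universal.

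Let $\psi$ be any other continuous function. The maps $x\mapsto wxu$ identify $\End(\QQ)$ with $\QQ\otimes_\R\QQ$. The subspace $\cL\cD\cL\supset\cD$ is invariant under left and right multiplication of the first factor, hence under all real-linear maps of that factor. Therefore
\[
\cL\cD\cL=\spn\{x\mapsto wxu:w\in\QQ,\ u\in U\}
\]
for a real subspace $U\subset\QQ$. Put $\cW=\cL\cD\cL\,\cG_0$. By \eqref{eq:layer}, the closure of $\cH_N^2$ contains all maps $\alpha\psi(T\x+b)$ with $T\in\cW$.

Suppose that $\cH_N^2$ is not universal. Call $s\in\QQ$ \emph{good} if, for each of the four components $\rho$ of the quadratic map $\zeta\mapsto\zeta s\bar\zeta$, some power of $\rho(\partial)$ annihilates $\psi$. We claim that $\bar uv$ is good for all $u,v\in U$. Indeed, the map $T\x=\sum_j(w_jx_ju+w_j'x_jv)$ belongs to $\cW$, and
\[
(T^T\zeta)_j=\overline{w_j}\,a+\overline{w_j'}\,c,\qquad\text{where }a=\zeta\bar u\text{ and }c=\zeta\bar v.
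\]
Given $q\in\QQ$ and $Z=(z_1,\dots,z_N)$, choose $\overline{w_j}=z_j\bar cq$ and $\overline{w_j'}=z_j\bar a\bar q$, which are linear in $\zeta$. Then
\[
T^T\zeta=2\re(\bar cqa)\,Z=2\re(q\,\zeta\bar uv\bar\zeta)\,Z.
\]
Thus every component of $\zeta\bar uv\bar\zeta$ is a multiplier of $\cW$. The claim follows from \eqref{eq:ell}, since the functions $\ip{\ell}{\alpha\psi}$, $\alpha\in\QQ$, include all components of $\psi$.

Next, we find good elements $1,\iota,\iota'$ with $\iota^2=\iota'^2=-1$ and $\iota'\ne\pm\iota$.
\begin{itemize}
\item If $\dim U\le1$, some $\iota$ commutes with $U$. Then $\psi$ is holomorphic, which was excluded.
\item If $\dim U\ge3$, then $U\cap Us\ne\{0\}$ for every $s\ne0$. Hence every quaternion has the form $\bar uv$ with $u,v\in U$, and is good.
\item If $\dim U=2$, write $U=u(\R+\R\iota)$ with $\iota^2=-1$. Then $1$ and $\iota$ are good. With $\iota'=u\iota u^{-1}$, every $D\in\cD$ satisfies $D(x\iota')=D(x)\iota$, so $\iota'\ne\pm\iota$ by assumption. This identity also shows that the Hessian of $\psi_\phi$ changes sign when the orthogonal map $x\mapsto x\iota'$ is applied to both of its arguments. Each component $\rho$ of $\zeta\iota'\bar\zeta$ is invariant under that map. Hence $\rho(\partial)\psi_\phi=-\rho(\partial)\psi_\phi=0$ for all $\phi$, and $\iota'$ is good.
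\end{itemize}

Identify $\QQ\otimes\CC$ with the complex $2\times2$ matrices, so that $\bar\zeta=\adj\zeta$. Suppose that $\zeta\ne0$ satisfies $\zeta s\bar\zeta=0$ for $s=1,\iota,\iota'$. The first equation shows that the image of $\bar\zeta$ is the line $\ker\zeta$. The other two show that this line is invariant under $\iota$ and $\iota'$. This is impossible, because they generate the full matrix algebra. By the Nullstellensatz, the ideal of polynomials $p$ with $p(\partial)\psi=0$ contains all monomials of sufficiently high degree. Thus $\psi$ is a polynomial, a contradiction.

Hence $\cH_N^2$ is universal. By \eqref{eq:layer}, the closure of $\cH_N^{L+1}$ contains $\cL\cD\cH_N^L$. Since $\cL\cD\QQ=\QQ$, universality follows for all $L\ge2$ by induction.
\end{proof}

For example, the real-valued harmonic activation $\psi(\sum_k\xi_k\e_k)=e^{\xi_0}\cos\xi_1$ on $\QQ$ is universal with two hidden layers but not with one.

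\section{Concluding Remarks}\label{sec:conclusion}

The approximation capability of single hidden layer V-MLP networks is governed by the paratrophic determinant of the algebra. Polynomials over $\R$, polyharmonic functions over $\CC$, and split activations on degenerate algebras fail for the same reason: a power of $\delta(\partial)$ annihilates some combination of their components. For deep networks, the relevant condition is instead that products of Jacobians and left multiplications span all linear maps.

Two questions are not settled here. First, for a non-split activation and a fixed $N<\nu$, condition \eqref{eq:criterion} is only sufficient, and Theorem~\ref{thm:main}(c) shows that $E(\psi)$ alone cannot decide universality. This range is empty for Frobenius algebras and for the octonions. Second, for a general algebra, Theorem~\ref{thm:deep} locates the least universal depth only between $r$ and $2r+1$.

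\appendix
\section{Comparison with Approximation Theorems from the Literature}\label{sec:literature}

The theorems of \cite{leshno} and \cite{voigt} allow locally bounded activations whose set of discontinuities has a closure of measure zero. The following extension covers them.

\begin{lemma}\label{lem:discont}
Let $\psi$ be locally bounded and continuous almost everywhere. Then Theorem~\ref{thm:main}(a) holds for every algebra, and Theorem~\ref{thm:main}(b) holds for every division algebra.
\end{lemma}

\begin{proof}
In (a), continuity was needed only for the convergence of the Riemann sums in Lemma~\ref{lem:smooth}. On a compact set, their error is at most $O(h)+\|\phi\|_\infty\int_{K'}\omega_h(y)\,dy$. Here $K'$ is a fixed larger compact set, and $\omega_h(y)$ is the oscillation of $\psi$ on the open ball of radius $2\sqrt n\,h$ about $y$. The integral tends to zero by dominated convergence.

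In (b), the map $T_W$ is onto for $W\ne0$. Hence $\psi_\phi(T_W\x+b)\to\psi(T_W\x+b)$ locally in $L^1$ along an approximate identity, and the proof applies. For $W=0$, the neuron is constant and is annihilated by $Q(\partial)$.
\end{proof}

\subsection{Real-Valued MLP Networks}
For $\V=\R$, we have $\delta(\partial)=d/dt$. Theorem~\ref{thm:main} and Lemma~\ref{lem:discont} state that the networks are universal exactly when $\psi$ is not almost everywhere equal to a polynomial. This is the theorem of \cite{leshno}.

\subsection{Complex-Valued MLP Networks}
For $\V=\CC$ with complex output weights, Theorem~\ref{thm:main} and Lemma~\ref{lem:discont} give \cite[Theorem~1.3]{voigt}. The output bias allowed there makes no difference, since constants satisfy all our obstructions. The space $\cL\cD\cL$ is zero, the complex-linear maps, the antilinear maps, or $\End(\CC)$. So $r=\infty$ if $\psi$ is holomorphic or antiholomorphic, and $r=1$ otherwise. Theorem~\ref{thm:deep} therefore gives \cite[Theorem~1.4]{voigt} for continuous activations. The sufficiency part of that theorem also covers discontinuous activations, which we have not considered for deep networks.

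\subsection{Other Hypercomplex- and Vector-Valued MLP Networks}
If $\V$ is non-degenerate, then $E_*=\V$. If it also has an identity, then $\cL E_*=\V$. Thus Theorem~\ref{thm:split} contains both assertions of \cite[Theorem~1]{vvv}, and with them the results for split sigmoid networks on the quaternions \cite{arena97} and on non-degenerate Clifford algebras \cite{buchholz}.

\end{document}
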